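# The Value of a Delivery Window in Dual Market Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm receives a fixed quantity of one product in each of $T$ periods and prices it dynamically in two markets. On-site demand is due at once, while a long-distance order may be filled at any time within $L$ periods. For every $T$ and all sufficiently large $L$, we show that the optimal expected profit is

$$
gT-\frac{3\sigma^2}{2\Gamma}\log\min\{T,L^2\}-\frac{\pi^2\sigma^4}{2\Gamma b^2}\,\frac{T}{L^2}+O\big(1+TL^{-7/3}\big),
$$

and we give an explicit policy that attains this expansion. The constants $g,b,\sigma,\Gamma$ come from a problem with a one-dimensional state. The model is stationary and undiscounted, with backlogging and bounded noise that may be additive, multiplicative and correlated across markets. We assume smooth, strongly concave revenues, a smooth on-site demand density, supply that exceeds mean on-site demand and covers on-site demand at the highest price, and a nondegenerate market-clearing shadow price. It follows that a window of order $\sqrt T$ is necessary and sufficient to earn within a constant of the profit available from infinitely patient customers. A fixed delay of two or more periods, however long, loses an amount linear in $T$.

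## 1. Introduction

Consider a retailer that receives $q$ units of a product in each of $T$ periods and serves two markets from one stock. Customers in the on-site market expect the product at once. Customers in the long-distance market are promised shipment within $L$ periods. The retailer sets both prices in every period and decides when to fill each long-distance order. How much is the patience of these customers worth, and how should it be used?

Chen, Fleischhacker and Katehakis [5] introduced this problem with $L=1$. They observed that even one period of delay can make the long-distance market the preferred outlet, and suggested that a longer delay would increase its advantage. They left flexible shipping dates, the infinite horizon and general correlation for later work. With flexible dates, the state must record the age of every outstanding order. Moreover, the quantity that may remain outstanding is random and depends on past prices.

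Under the smoothness, supply and nondegeneracy conditions of Assumptions 1 and 2, we find the optimal profit for long windows. Let $g$ be the long-run profit rate with infinitely patient customers. The loss relative to $gT$ is

$$
\Lambda(T,L)=\frac{3\sigma^2}{2\Gamma}\log\min\{T,L^2\}+\frac{\pi^2\sigma^4}{2\Gamma b^2}\,\frac{T}{L^2}, \tag{1}
$$

up to an error $O(1+TL^{-7/3})$. Here $b$ is the long-distance sales rate, $\sigma^2$ is the long-run variance of total demand per period, and $\Gamma$ measures how total demand responds to the shadow price of the product. The error is bounded whenever $T\le L^{7/3}$, and it is of smaller order than $\Lambda$ whenever $T$ and $L$ both grow.

The policy that attains (1) releases stock above a fixed level to long-distance orders. It adjusts this level and both prices through one number, which is the sum of a cotangent of cumulative excess demand and an end-of-season correction. Prices never use the ages of the orders.

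Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the policy and the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Literature Review

The model of [5] builds on the single market pricing and inventory model of Federgruen and Heching [6], and our benchmark policy has the base-stock list-price form of that paper. We use the demand and cost structure of [5], but none of its theorems.

Hariharan and Zipkin [9] relate advance orders to shorter supply lead times. Wang and Toktay [15] allow early shipment. For customers with different deadlines, they develop a lower bound and heuristics. In both papers the firm controls replenishment rather than prices. Xie, Ma and Xin [17] study the benefit of postponing decisions in online allocation.

For pricing a fixed initial stock, Gallego and van Ryzin [8] bound the loss against the fluid model by $O(\sqrt T)$, and Jasin [10] reduces it to $O(\log T)$ by re-solving. Wang and Wang [16] prove that the logarithmic order is unavoidable and that re-solving is within a constant of optimal. Ao et al. [1] show that standard re-solving rules can fail when resources arrive over time. Our end-of-season correction is the re-solving term. Combined with the cotangent term, it gives a bounded optimality gap under replenishment and deadlines when $T\le L^{7/3}$.

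The second term of (1) is closest to work on controlled queues. Inverse-square trade-offs between cost and delay appear in Berry and Gallager [3]. Kim and Randhawa [11] study the value of dynamic prices in large queues, and Qu and Varma [14] determine the trade-off between reward and queue length up to a constant factor. Ata, Harrison and Shepp [2] solve a drift control problem for a Brownian system with a finite buffer. Çelik and Maglaras [4] use such a problem to approximate pricing with lead-time promises. We bound the discrete system itself, over all policies and uniformly in both horizon and window, with matching coefficients. The on-site inventory problem remains stochastic in our limit and enters these coefficients.

Three classical ideas guide the proofs: the logarithmic transformation in stochastic control [7], the drift of a diffusion conditioned to stay in a region [13], and averaging through Poisson's equation [12].

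## 3. The Basic Model

As in [5], choosing a price in market $i\in\{s,\ell\}$ (on-site or long-distance) means choosing a mean demand $d_{i,t}\in[\underline d_i,\bar d_i]$. Expected revenue is $R_i(d_{i,t})$, and realized demand is

$$
D_{i,t}=\epsilon_{i,t}d_{i,t}+\omega_{i,t}\ge0,\qquad \mathbb E\epsilon_{i,t}=1,\quad \mathbb E\omega_{i,t}=0 .
$$

The noise vectors are bounded and are independent and identically distributed over time. Their four components may be dependent. We write $D_i(d)$ for a generic demand with mean $d$. The inventory cost is $H(y)=c_hy^++c_py^-$, with $c_h,c_p>0$.

A long-distance order is *released* when it is charged against the common stock. If there is no stock, it joins the common backlog. Let $A_t=\sum_{j<t}D_{\ell,j}$ be cumulative orders, with $A_t=0$ for $t\le1$. Let $U_t$ be cumulative releases, with $U_0=0$. Period $t$ proceeds as follows.

1. The firm observes its inventory position $y_t$, where $y_1=0$.
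2. It chooses $U_t\ge U_{t-1}$ subject to
$$
A_{t-L+1}\le U_t\le A_t, \tag{2}
$$
which leaves the inventory level $I_t=y_t-(U_t-U_{t-1})$.
3. It receives $q$ units and chooses $d_{s,t}$ and $d_{\ell,t}$.
4. Demands are realized. The position becomes $y_{t+1}=I_t+q-D_{s,t}$, and the firm pays $H(y_{t+1})$.

Cumulative excess demand is $Z_t=\sum_{j<t}(D_{s,j}+D_{\ell,j}-q)$, so the outstanding orders amount to $A_t-U_t=Z_t+I_t$. At the end, leftovers are worthless and the firm pays $c_eZ_{T+1}^+$ to cover any shortfall.

Let $V_{T,L}$ be the supremum of expected total profit over nonanticipating policies. For $L=1$ the dynamics and costs are those of [5], with stationary data and no discounting. For $L\ge T$ the deadline never binds, and we write $V_{T,\infty}$.

**Assumption 1.**

1. Each $R_i$ is $C^3$, with $R_i''<0$.
2. $\epsilon_{s,t}\ge\epsilon_0>0$. The demand $D_s(d)$ has a density that is jointly $C^3$ in its argument and in $d$, and the set where this density is positive is an interval.
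3. For some $\delta>0$, we have $\bar d_s\le q-\delta$ and $D_s(\underline d_s)\le q-\delta$ almost surely.

At prices below the highest one, realized on-site demand may exceed $q$. With purely multiplicative noise, part 2 requires $\underline d_s>0$.

## 4. Structure of Near-Optimal Policies

### 4.1 A Benchmark Problem

Drop constraint (2), keep releases irreversible, and charge a shadow price $\lambda$ per unit of excess demand. At position $y$ the firm chooses

$$
a=(I,d_s,d_\ell)\in\mathcal A(y)=(-\infty,y]\times[\underline d_s,\bar d_s]\times[\underline d_\ell,\bar d_\ell],
$$

and moves to $y'=I+q-D_s(d_s)$. The average-profit equation is

$$
\begin{aligned}
g+W(y)&=\max_{a\in\mathcal A(y)}Q(a),\\
Q(a)&=R_s(d_s)+R_\ell(d_\ell)-\lambda(d_s+d_\ell-q)+\mathbb E(W-H)(y').
\end{aligned}\tag{3}
$$

**Lemma 1.** *Under Assumption 1, the following hold for each $\lambda$.*

*(i) Equation (3) has a solution with $W$ concave and nondecreasing, and $Q$ concave and $C^3$.*

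*(ii) The unique maximizer is $a^*(y)=(y\wedge S,\,d^*(y\wedge S),\,b)$, where $S$ and $b$ are constants and $d^*$ is nondecreasing and locally Lipschitz. The Hessian of $Q$ is negative definite at $a^*(S)$, and $\hat I=\max\{I\le S:d^*(I)=\underline d_s\}$ is finite.*

*(iii) For some $\underline y<\min\{0,\hat I\}$, this policy keeps the position in $[\underline y,\infty)$. Reset $a^*(y)=a^*(\underline y)$ for $y<\underline y$, and let $P$ be the transition kernel under $a^*$. It has a unique stationary law $\nu$, and $\nu(S,\infty)>0$. For each bounded measurable $\phi$, the equation $\hat\phi-P\hat\phi=\phi-\nu(\phi)$ has a bounded solution.*

**Assumption 2.** There is a $\lambda\in(0,c_e)$ with the following properties.

1. The market clears: $\int d^*(y\wedge S)\,\nu(dy)+b=q$.
2. Both $b$ and $d^*(S)$ are interior to their ranges, and $(R_s'(\underline d_s)-\lambda)/c_p$ is not a positive integer.
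3. The constant $\sigma$ in (4) is positive.

We fix this $\lambda$. The integer condition excludes a tie at the highest on-site price. Part 3 holds whenever $D_\ell(b)$ is not a function of $D_s(d^*(S))$.

By part 1 and Lemma 1(iii), there is a bounded function $m$ such that

$$
m(y)=M(a^*(y)),\qquad M(a)=d_s+d_\ell-q+\mathbb E\,m(y').
$$

Up to a constant, $m(y)$ is the future excess demand anticipated at position $y$.

Call $d_\ell$ *free* at every $y$, call $d_s$ free if $y>\hat I$, and call $I$ free if $y>S$. Let the vector $e(y)$ vanish in the coordinates that are not free. In the free coordinates let it equal $(\nabla^2Q)^{-1}\nabla M$, with derivatives restricted to those coordinates and evaluated at $a^*(y)$. Put $\gamma(y)=-\nabla M\cdot e(y)>0$ and $v(a)=\operatorname{Var}[D_s(d_s)+D_\ell(d_\ell)+m(y')]$. The remaining constants in (1) are

$$
\sigma^2=\int v(a^*(y))\,\nu(dy),\qquad \Gamma=\int\gamma(y)\,\nu(dy). \tag{4}
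$$

### 4.2 The Pricing and Release Policy

Let $a(y,p)$ be the projection of $a^*(y)+p\,e(y)$ onto $\mathcal A(y)$. We use it as the response to a small surcharge $p$ on the shadow price. Fix a large integer $K$ and define

$$
\tau=T+1-t+K^3,\qquad B=bL/\sigma-L^{2/3},\qquad k=\pi/B .
$$

Let $\bar z$ be the projection of $z$ onto $[K,B-K]$, and set

$$
p(t,z)=\frac{\sigma}{\Gamma}\big[\theta(t,z)-k\cot(k\bar z)\big],\qquad
\theta(t,z)=\min\Big\{\frac{z^+}{\tau},\frac1K\Big\}\mathbf 1\{\tau\le L^2\}. \tag{5}
$$

The *cotangent policy* keeps a planned position $\tilde y_t$ and planned cumulative releases $\tilde U_t$, both starting at zero. In period $t$ it does the following.

1. It computes $z=(Z_t+m(\tilde y_t))/\sigma$ and $(\tilde I_t,d_{s,t},d_{\ell,t})=a(\tilde y_t,p(t,z))$, and posts the corresponding prices.
2. It sets $\tilde U_t=\tilde U_{t-1}+\tilde y_t-\tilde I_t$ and takes $U_t=\operatorname{median}\{A_{t-L+1},\tilde U_t,A_t\}$.
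3. It updates $\tilde y_{t+1}=\tilde I_t+q-D_{s,t}$.

The median of three nondecreasing sequences is nondecreasing, so the policy is feasible on every sample path.

### 4.3 The Value of the Window

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $K,L_0,C$, independent of $T$ and $L$, such that for all $T\ge1$ and $L\ge L_0$,*

$$
\big|\,gT-V_{T,L}-\Lambda(T,L)\,\big|\le C\big(1+TL^{-7/3}\big).
$$

*The same bound holds with the expected profit of the cotangent policy in place of $V_{T,L}$.*

The formula has the following interpretation. Outstanding orders form a free buffer of size about $bL$, and prices must keep excess demand inside it. A surcharge $p$ creates drift $-\Gamma p$ and costs $\Gamma p^2/2$ per period. For a Brownian motion, the least cost of such confinement is $\sigma^2/\Gamma$ times the negative logarithm of the probability of confinement without control. The second term of (1) pays for staying in the buffer. The first pays for starting and ending the season with no outstanding orders.

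**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) $V_{T,\infty}=gT-\frac{3\sigma^2}{2\Gamma}\log T+O(1)$.*

*(ii) If $T\to\infty$ and $L=L(T)$, then $V_{T,\infty}-V_{T,L}$ is bounded if and only if $T/L^2$ is bounded.*

*(iii) For large $L$, every limit point of $V_{T,L}/T$ as $T\to\infty$ equals $g-\frac{\pi^2\sigma^4}{2\Gamma b^2L^2}+O(L^{-7/3})$.*

Thus, in the long run, doubling a long window recovers about three quarters of the remaining loss. In a finite season, patience beyond order $\sqrt T$ has bounded total value.

### 4.4 Fixed Delays

A window gives the firm both advance information and a choice of shipping dates. To separate the two, suppose every order must be released exactly $L$ periods after it is placed, so that $U_t=A_{t-L+1}$.

**Proposition 1.** *Under Assumptions 1 and 2, there are $c,C>0$ such that, for all $L\ge2$ and all $T$, every policy with this fixed delay earns at most $(g-c)T+C$.*

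Advance information alone therefore cannot bring the profit rate close to $g$, however early it arrives.

### 4.5 Additive, Multiplicative and Correlated Demand

If on-site noise is purely additive or purely multiplicative, the newsvendor cost $N(d)=\min_x\mathbb EH(x-D_s(d))$ is affine in $d$. The constants then have closed forms, provided one delivery covers on-site demand at the list price.

**Proposition 2.** *Let Assumption 1 hold with such noise. Suppose the maximizer $(d^\circ,b)$ of $R_s(d_s)-N(d_s)+R_\ell(d_\ell)$ subject to $d_s+d_\ell=q$ is interior, and $\operatorname{ess\,sup}D_s(d^\circ)<q$. Then $\lambda=R_\ell'(b)$ clears the market, $d^*(S)=d^\circ$, $g$ is the maximum value, and*

$$
\sigma^2=\operatorname{Var}\big[D_s(d^\circ)+D_\ell(b)\big],\qquad
\Gamma=\frac1{|R_s''(d^\circ)|}+\frac1{|R_\ell''(b)|}.
$$

In this case correlation affects (1) only through the variance of total demand.

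**Example 1.** Take the revenues and costs of Example 1 in [5]: $R_s(d)=(10-d/2)d$, $R_\ell(d)=(9-d/2)d$ and $(c_h,c_p,c_e)=(2,5,10)$. Let $q=10$ and $d_i\in[1,8]$. Let both noises be additive and bounded by 1, with Assumption 1(2) satisfied and $\sigma>0$. Then $d^\circ=5.5$, $b=\lambda=4.5$ and $\Gamma=2$. Both assumptions hold, and the long-run loss per period is $\pi^2\sigma^4/(81L^2)+O(L^{-7/3})$.

## 5. Discussion and Conclusion

Table 1 compares the delivery terms under Assumptions 1 and 2.

**Table 1. Loss relative to $gT$.**

| Long-distance delivery terms | Optimal loss |
|---|---|
| Fixed delay, any $L\ge2$ | At least $cT-C$ |
| Large window $L$, with $T\to\infty$ | $\frac{\pi^2\sigma^4}{2\Gamma b^2L^2}+O(L^{-7/3})$ per period |
| Window of order $\sqrt T$ or longer | $\frac{3\sigma^2}{2\Gamma}\log T+O(1)$ |

The two instruments have different roles. Release dates absorb on-site fluctuations from one period to the next, while small price changes keep the outstanding orders within the window. The firm should maintain a queue of long-distance orders on purpose, because an empty queue cannot absorb surplus stock.

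We have not estimated $K$, $L_0$ or $C$, so the theorem gives no numerical guarantee for short windows. Lost sales, discounting and varying supply are not covered. We conjecture that, when $bL/(\sigma\sqrt T)\to x>0$, the difference $V_{T,\infty}-V_{T,L}$ converges to $-(\sigma^2/\Gamma)\log\mathbb P(\max\mathbf e\le x)$, where $\mathbf e$ is a standard Brownian excursion. A proof would have to resolve the bounded term in Theorem 1.

## A. Appendix: Proofs

Positive constants $c,C$ depend only on the model data and may change from line to line. We choose $K$ large first, and then $L_0$ large in terms of $K$. Constants $C_K$ may also depend on $K$. Let $\bar D$ bound the demands. Subscripts $I$ and $d$ on $Q$ and $M$ denote derivatives in $I$ and $d_s$.

### A.1 The Benchmark

**Proof of Lemma 1.** Subtract a constant so that one-period rewards are nonpositive, and let $W_\alpha$ be the benchmark value with discount factor $\alpha<1$. It is finite and nondecreasing. It is concave because the dynamics are linear in the actions and the rewards are concave.

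With $d_s=\underline d_s$ we have $y'\ge I+\delta$. Hence $W_\alpha(0)\ge-C/(1-\alpha)$, and any higher position can be reached at a cost bounded independently of $\alpha$. So $W_\alpha-W_\alpha(0)$ is locally bounded, uniformly in $\alpha$. Along a subsequence $\alpha\uparrow1$ it converges locally uniformly, and $(1-\alpha)W_\alpha(0)$ converges. For fixed $y$ the maximizers stay bounded, because $W_\alpha(y')\le W_\alpha(y+q)$ and $H$ is coercive. Passing to the limit gives (3). The smooth density makes $Q$ of class $C^3$. This proves (i).

Let $h(I)=\max_{d_s,d_\ell}Q$. By strong concavity, the maximizer $(d^*(I),b)$ is unique and locally Lipschitz, and

$$
h'(I)=\mathbb E(W-H)'(y').
$$

Also $h(I)\to-\infty$ as $I\to-\infty$. If $h$ were nondecreasing, we would have $W=h-g$ and $h'(\infty)=h'(\infty)-c_h$, which is impossible. So $h$ has a maximizer $S$, and $W(y)=h(y\wedge S)-g$. Similarly $h'(-\infty)=h'(-\infty)+c_p$, so $h'(-\infty)=\infty$. The formula

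$$
Q_d=R_s'(d_s)-\lambda-\mathbb E[\epsilon_s(W-H)'(y')]
$$

now shows that $d^*(I)=\underline d_s$ for very negative $I$. It also shows that $Q_d+\epsilon_0Q_I$ is nondecreasing in $I$. Thus $Q_{Id}\ge\epsilon_0|Q_{II}|$, and $d^*$ is nondecreasing.

Wherever $Q_{II}<0$, the Hessian is negative definite. Indeed, it is the sum of a negative semidefinite matrix with first entry $Q_{II}$ and the matrix $\operatorname{diag}(0,R_s'',R_\ell'')$.

*Claim. If $I\le S$ and $Q_{II}=0$ at $(I,d^*(I),b)$, then $(W-H)'(y')=jc_p$ almost surely, for some integer $j\ge1$.*

The hypothesis makes the concave functions $W$ and $-H$ affine on the open interval where $y'$ has positive density. The slope of their sum there is $h'(I)=W'(I)$. The interval contains $I'=\mathbb Ey'\ge I+\delta$. Since $W'(I')\le W'(I)$, we get $H'(I')=-c_p$, and so $W'(I)=c_p+W'(I')$. If $I'\ge S$, then $W'(I')=0$. Otherwise $h$ is affine near $I'$, which forces $Q_{II}=0$ at $(I',d^*(I'),b)$, and we repeat the argument. It ends after finitely many steps, proving the claim.

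Since $h'(S)=0$, the claim gives $Q_{II}<0$ at $a^*(S)$. This proves (ii).

Choose $\underline y<\min\{0,\hat I\}-\bar D-1$ with $W''(\underline y)<0$. This is possible because $W$ is $C^3$ below $\hat I$ and $W'(-\infty)=\infty$. Considering $y\le\hat I$ and $y>\hat I$ separately, we find $y'\ge\underline y+\min\{\delta,1\}$ under $a^*(y)$.

The increment $y'-I$ is bounded and has mean at least $\delta$, so it exceeds $\delta/2$ with probability at least $c$. Hence the chain enters $(S,\infty)$ within a bounded number of steps with probability bounded below. It regenerates there, which gives $\nu$. For $\hat\phi(y)$, take the expected sum of $\phi-\nu(\phi)$ from $y$ up to and including the first visit to $(S,\infty)$. $\square$

Now impose Assumption 2. Then $\hat I<S$, and $Q_d=0$ at $a^*(\hat I)$. The claim and the integer condition give $Q_{II}<0$ there, and hence $Q_{Id}>0$. Consequently, for $I\in[\underline y,S]$,

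$$
h'(I)\ge c(S-I),\qquad |Q_d(I,\underline d_s,b)|\ge c|I-\hat I|,\qquad d^*(I)-\underline d_s\ge c(I-\hat I)^+ . \tag{A.1}
$$

The function $M$ and its derivatives up to order three are bounded. So $m$ and $v$ are bounded and Lipschitz.

From here on, **replace $W$ below $\underline y$ by its tangent at $\underline y$**, and redefine $Q$ and $h$ accordingly. They remain concave. The function $Q$ is unchanged near the compact curve $\{a^*(y)\}$, so $h$ and $d^*$ are unchanged near $[\underline y,S]$. For $a\in\mathcal A(y)$, define

$$
\Delta=g+W(y)-Q(a),\qquad \mu=M(a)-m(y),\qquad \eta=\min\{1,|a-a^*(y)|\}.
$$

**Lemma A.1.** *There are constants $C_1,C_2$ with the following properties. Let $|p|\le\rho$ with $\rho$ sufficiently small, and let $\iota$ indicate that $y$ is within $C_2\rho$ of $\{\underline y,\hat I,S\}$.*

*(i) $\Delta\ge c\eta^2$ and $|\mu|\le C\eta$.*

*(ii) $\Delta+p\mu\ge-\gamma(y)p^2/2-C\rho^3-C\rho^2\iota+c\eta^2\mathbf 1\{\eta\ge C_1\rho\}$.*

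*(iii) If $y\ge\underline y$ and $a=a(y,p)$, then $y'\ge\underline y$, $\eta\le C\rho$, and*

$$
\Delta=\gamma(y)p^2/2+O(\rho^3+\rho^2\iota),\qquad \mu=-\gamma(y)p+O(\rho^2+\rho\iota).
$$

*(iv) $\Gamma>\Gamma_\ell:=1/|R_\ell''(b)|$.*

**Proof.** (i) The bound on $\mu$ holds because $M$ is bounded and Lipschitz. Let $\bar y$ be the projection of $y$ onto $[\underline y,S]$, and write

$$
\Delta=[g+W(y)-h(I)]+[h(I)-Q(a)].
$$

For $y\ge\underline y$, the first bracket is $h(\bar y)-h(I)$, and $|h'(x)|\ge c\min\{1,|x-S|\}$. For $y<\underline y$, it is at least the gap at $I$ between $h$ and its tangent at $\underline y$, where $h''(\underline y)<0$. In both cases it is at least $c\min\{1,(I-\bar y)^2\}$. The second bracket is at least $c$ times the squared distance from $(d_s,d_\ell)$ to the maximizer at $I$. Since $d^*$ is Lipschitz near $[\underline y,S]$, (i) follows.

(ii) If $\eta\ge C_1\rho$ with $C_1$ large, use (i). Otherwise $|p\mu|\le C\rho^2$, which settles the case $\iota=1$. So assume $\eta<C_1\rho$ and $\iota=0$, with $C_2\ge C_1$. Then $y>\underline y$. With $x=a-a^*(y)$,

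$$
\Delta+p\mu=-\nabla Q\cdot x-\tfrac12x^\top\nabla^2Q\,x+p\nabla M\cdot x+O(\rho^3).
$$

By (A.1), a coordinate $j$ that is not free contributes at least $cC_2\rho|x_j|$ to the first term. For large $C_2$, this dominates the other terms containing $x_j$. In the free coordinates $\nabla Q$ vanishes, and the minimum of the remaining quadratic is $-\gamma(y)p^2/2$.

(iii) Only free coordinates move, so $\Delta=O(\rho^2)$. If $\iota=0$, the projection is inactive by (A.1), and Taylor's formula gives both expansions. The on-site action is unchanged for $y\le\hat I$, while $y'\ge\hat I-C\rho-\bar D$ otherwise. Hence $y'\ge\underline y$.

(iv) The Hessian separates $d_\ell$ from $(I,d_s)$, so $\gamma\ge\Gamma_\ell$. Suppose $\Gamma=\Gamma_\ell$. Then, for $\nu$-almost every $y$, the derivatives of $M$ in the free on-site coordinates vanish. The law $\nu$ has a density, so differentiating $m=M\circ a^*$ gives $m'=M_I=Pm'$ at $\nu$-almost every $y<S$. Also $m'=0$ above $S$. Stopping the stationary chain when it enters $(S,\infty)$ gives $m'=0$ $\nu$-almost everywhere. Since $P(S,\cdot)\ll\nu$, we obtain $M_d(a^*(S))=1-\mathbb E[\epsilon_sm'(y')]=1$, a contradiction. $\square$

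### A.2 Loss Accounting and Averaging

Choose units of product and money so that $\sigma=\Gamma=1$. A *relaxed policy* is a nonanticipating sequence of bounded actions $a_t\in\mathcal A(y_t)$ that need not satisfy (2). Its *loss* is $gT$ minus its expected profit. Telescoping the definition of $\Delta$ gives

$$
\sum_{t\le n}\mathbb E[g-R_s-R_\ell+H(y_{t+1})]=\sum_{t\le n}\mathbb E\Delta_t+\mathbb EW(y_{n+1})-W(0)-\lambda\mathbb EZ_{n+1}. \tag{A.2}
$$

Let $X_t=Z_t+m(y_t)$. Its increments are bounded by a constant $C_0$. Their conditional mean is $\mu_t$, and their conditional second moment is $v(a^*(y_t))+O(\eta_t)$.

Take $n=(T-n_0)^+$, where $n_0=\lceil W'(\underline y)/c_p\rceil$. Since $y_{t+1}\le y_t+q$, the inventory costs after period $n$ are at least $W'(\underline y)\,y_{n+1}^--C$. This offsets the term $W(y_{n+1})$ in (A.2). Including the terminal cost, we get

$$
\text{loss}\ge\sum_{t\le n}\mathbb E\Delta_t+(c_e-\lambda)\mathbb EX_{n+1}^+-C. \tag{A.3}
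$$

For bounded $\phi$, Lemma 1(iii) and the smooth density give

$$
\phi(y_t)-\nu(\phi)=\hat\phi(y_t)-\hat\phi(y_{t+1})+\zeta_{t+1}+O(\eta_t), \tag{A.4}
$$

where the $\zeta_t$ are bounded martingale differences.

A *cell* is a rectangle $[t,t+1]\times[z-C_0,z+C_0]$. A *scale* is a function $0<\rho(t,z)\le C/K$ that varies by at most a factor $C$ on each cell. A $C^1$ function $G(t,z)$, piecewise $C^2$ in $z$, is *regular* if $|G_{zz}|\le C\rho^2$ and, on each cell, $G_z$ varies by $O(\rho^2)$ while $G_t$ and $G_{zz}$ vary by $O(\rho^3)$. Define

$$
\mathcal DG=G_t+\tfrac12(G_{zz}-G_z^2),\qquad \mathcal LG=G_t+\tfrac12G_{zz}-pG_z .
$$

In the next lemma, sums run over $t_0\le t<t_1$, functions are evaluated at $(t,X_t)$, and $[G]=G(t_1,X_{t_1})-G(t_0,X_{t_0})$.

**Lemma A.2.** *Let $G$ be regular on $[t_0,t_1]$.*

*(i) If $|G_z|\le C\rho$ and $K$ is large, then every relaxed policy satisfies*

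$$
\mathbb E\sum\Delta_t\ge-\mathbb E[G]+\mathbb E\sum\big(\mathcal DG-C\rho^3+c\mathbf 1\{\eta_t=1\}\big)-C .
$$

*(ii) Suppose $y_{t_0}\ge\underline y$ and $a_t=a(y_t,p(t,X_t))$, where $|p|\le C\rho$ and $p$ varies by $O(\rho^2)$ on cells. Then*

$$
\mathbb E\sum\Delta_t=\mathbb E\sum\big(p^2/2+O(\rho^3)\big)+O(1),
$$

$$
\mathbb E[G]=\mathbb E\sum\big(\mathcal LG+O(\rho^3+|G_z|\rho^2)\big)+O\Big(1+\max_{t\in\{t_0,t_1\}}\mathbb E|\rho G_z|\Big).
$$

*Moreover, on every path, $X_{t_1}-X_{t_0}$ equals $\sum(-p+O(\rho^2))+O(1)$ plus the increment of a martingale with bounded steps. In (ii), the regularity constants of $G$ may depend on $K$, in which case so do the errors in the formula for $\mathbb E[G]$.*

**Proof.** Multiply (A.4) by adapted weights $w_t$ and sum by parts. This shows that replacing $\phi(y_t)$ by $\nu(\phi)$ in $\sum w_t\phi(y_t)$ changes the sum by a martingale increment plus

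$$
O\Big(|w_{t_0}|+|w_{t_1}|+\sum\big(|w_{t+1}-w_t|+|w_t|\eta_t\big)\Big).
$$

Apply Taylor's formula to $G$, and use this replacement with $\phi=v\circ a^*$ and $w=G_{zz}$. The result is

$$
\mathbb E[G]=\mathbb E\sum\big(G_t+\tfrac12G_{zz}+G_z\mu_t+O(\rho^3+\rho^2\eta_t)\big)+O(1). \tag{A.5}
$$

Given the history before the demands of period $t-1$, the position $y_t$ has a bounded density. So $\iota_t=1$ has conditional probability $O(\rho(t-1,X_{t-1}))$. In expected sums, apart from the first term, we may therefore replace $\iota$ by $C\rho$.

For (i), add $\mathbb E\sum\Delta_t$ to (A.5) and apply Lemma A.1(ii) with $p=G_z$. Then replace $\gamma$ by its mean 1, using the weights $G_z^2$. The errors $C\rho^2\eta_t$ are either $O(\rho^3)$ or absorbed by half of the last term in Lemma A.1(ii).

For (ii), use Lemma A.1(iii), and replace $\gamma$ by 1 with the weights $p^2$, $pG_z$ and $p$, respectively. In the pathwise statement, split the error $O(\rho\iota_t)$ into its conditional mean, which is $O(\rho^2)$, and a bounded martingale difference. $\square$

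We also use the following notation for any $B>0$, with $k=\pi/B$. For $0<z<B$, let $\alpha_1=1/z$ and $\alpha_2=1/(B-z)$. Then

$$
\alpha_1\alpha_2=\frac{\alpha_1+\alpha_2}B,\qquad k\cot kz\le\alpha_1,\qquad |k\cot kz-\alpha_1+\alpha_2|\le\frac1B . \tag{A.6}
$$

The last bound follows from the partial fraction expansion of the cotangent. Finally, put $r=L^{2/3}$.

### A.3 Proof of Theorem 1: The Loss of Any Policy

Fix a feasible policy and take $n$ as in (A.3). In this subsection only, set

$$
\tau=n+1-t+K^3,\qquad B=bL+2r,\qquad w=z+2K .
$$

If $X_t+2K<K$, then $Z_t+I_t\ge0$ forces $I_t\ge K-C$, so $\eta_t=1$. If $X_t+2K>B-r$, then (2) implies that either $\eta_t=1$ or the event

$$
E_t=\{A_t-A_{t-L+1}\ge bL+r/2\}
$$

occurs. We apply Lemma A.2(i) in two stages, the first of which may be empty.

**Step 1: the stage $\tau\ge L^2$.** Define

$$
J(w)=-\log\frac{\sin kw}{kw},\qquad \beta_0=1-L^{-1/3},\qquad
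\beta(t)=\beta_0\sin^2\!\Big(\frac\pi2\min\Big\{1,\frac{\tau}{L^2}-1\Big\}\Big).
$$

Let $\chi$ be smooth and nondecreasing, equal to the identity on $[K,B-r]$, with range in $[K/2,B-r/2]$. Choose it so that its $j$th derivative, for $j\le3$, is $O(K^{1-j})$ to the left of that interval and $O(r^{1-j})$ to the right. Writing $\chi=\chi(w)$, put

$$
F=-\log\chi-\chi^{-1/2}+\beta J(\chi),\qquad \rho=\frac1\chi+\frac1{B-\chi}.
$$

The function $J$ is convex, with $0\le J\le BJ'$. Its $j$th derivative is $O((B-w)^{-j})$. Also $|\beta'|\le CL^{-2}$ and $|\beta''|\le CL^{-4}$. Hence $F$ is regular, with $|F_z|\le C\rho$ and $|\mathcal DF|\le C\rho^2$.

For $w\in[K,B-r]$, evaluate $\alpha_1,\alpha_2$ at $w$. The identity $J''+2J'/w=k^2+J'^2$ gives

$$
\mathcal DF=\frac{\beta k^2}2+\frac{\beta(\beta_0-\beta)}2J'^2+\beta'J+\frac{\beta L^{-1/3}}2J'^2+\frac{\alpha_1^{5/2}-\alpha_1^3}8-\frac\beta2J'\alpha_1^{3/2}.
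$$

We have $|\beta'|\le\pi L^{-2}\sqrt{\beta(\beta_0-\beta)}$. So the second and third terms sum to at least $-CL^{-2}\mathbf 1\{\tau\le2L^2\}$. By (A.6), $|J'-\alpha_2|\le1/B$. Using this, Young's inequality and $\alpha_2\le1/r$, we obtain for large $K$

$$
\begin{aligned}
\tfrac12J'\alpha_1^{3/2}+C\rho^3&\le\rho^{3/2}/B+C\rho^3\le\tfrac1{64}\rho^{5/2}+CL^{-5/2},\\
\tfrac1{64}\beta\rho^{5/2}&\le\tfrac1{16}\alpha_1^{5/2}+\tfrac18\beta L^{-1/3}J'^2+CL^{-7/3},\\
\tfrac18\alpha_1^3+C(1-\beta)\rho^3&\le\tfrac1{16}\alpha_1^{5/2}+C(1-\beta)L^{-2}.
\end{aligned}
$$

For $w<K$ the quantity $|\mathcal DF|+C\rho^3+k^2$ is $O(K^{-2})$, and for $w>B-r$ it is $O(r^{-2})$. Combining the three regions, we have on every path

$$
\mathcal DF-C\rho^3+c\mathbf 1\{\eta_t=1\}\ge\frac{k^2}2-CL^{-7/3}-CL^{-2}\mathbf 1\{\tau\le2L^2\}-Cr^{-2}\mathbf 1_{E_t}. \tag{A.7}
$$

**Step 2: the stage $\tau\le L^2$.** Let $\chi_0$ equal $\chi$ for $w\le K$ and the identity for $w\ge K$. Define $f$ by $f(0)=0$ and $f'(u)=u/(1+Ku)$. With $u=\chi_0/\tau$ and $\xi=f'(u)$, put

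$$
F=-\log\chi_0-\chi_0^{-1/2}+\tau f(u),\qquad \rho=1/\chi_0+\xi+\tau^{-1/2}.
$$

We have $f''\le1$, $uf''\le\xi$, $|uf'''|\le2$ and $|f'''|\le2K\le2\sqrt\tau$. These bounds show that $F$ is regular and $|F_z|\le C\rho$, with constants independent of $K$.

For $w\ge K$,

$$
\mathcal DF=\Big(u\xi-f-\frac{\xi^2}2\Big)+\frac{f''}{2\tau}+\frac\xi w-\frac{\xi w^{-3/2}}2+\frac{w^{-5/2}-w^{-3}}8 .
$$

The first term is $\int_0^u(x-f'(x))f''(x)\,dx$, which is at least $K\xi^3/3$ because $x-f'(x)\ge Kf'(x)^2$. Also $f''=(1-K\xi)^2$, $\xi/w=(1-K\xi)/\tau$ and $\xi w^{-3/2}\le w^{-1/2}/\tau$. Young's inequality gives

$$
\mathcal DF\ge\frac3{2\tau}+\frac{K\xi^3}6+\frac{w^{-5/2}}{16}-C_K\tau^{-5/4}.
$$

For large $K$, the middle terms absorb $C\rho^3$ up to $C\tau^{-3/2}$. For $w<K$ we have $|\mathcal DF|\le CK^{-2}$ and $\eta_t=1$. Thus, on every path,

$$
\mathcal DF-C\rho^3+c\mathbf 1\{\eta_t=1\}\ge\frac3{2\tau}-C_K\tau^{-5/4}. \tag{A.8}
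$$

**Step 3: joining the stages.** At $\tau=L^2$ we have $\beta=0$, and the second function $F$ is at least the first minus $C_K$. This is immediate for $w\le B-r$. For larger $w$ it follows from

$$
L^2f(w/L^2)\ge c\min\{w^2/L^2,\,w/K\}\ge\log(w/L)-C_K .
$$

Initially $F(1,X_1)\ge-C_K$. At the end, $F(n+1,z)\le z^+/K+C$, and we may take $1/K\le c_e-\lambda$.

At most $2L^2$ periods have $\tau\le2L^2$, and $k^2=\pi^2/(bL)^2+O(L^{-7/3})$. Summing (A.7) and (A.8), and using Lemma A.2(i) and (A.3), we obtain

$$
\text{loss}\ge\Lambda(T,L)-C_K(1+TL^{-7/3})-Cr^{-2}\sum_{t\le n}\mathbb P(E_t).
$$

On $E_t$, either $\sum(D_{\ell,j}-d_{\ell,j})\ge r/4$ or $\sum|d_{\ell,j}-b|\ge r/4$, where the sums run over the preceding $L-1$ periods. Azuma's inequality bounds the probability of the first event. Markov's inequality, Cauchy–Schwarz and Lemma A.1(i) bound that of the second. Together they give

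$$
\sum_{t\le n}\mathbb P(E_t)\le Te^{-cL^{1/3}}+CL^2r^{-2}\sum_{t\le n}\mathbb E\Delta_t .
$$

By (A.3), the last sum is at most $\text{loss}+C$. Therefore

$$
(1+CL^{-2/3})(\text{loss}+C)\ge\Lambda(T,L)-C_K(1+TL^{-7/3}).
$$

Since $L^{-2/3}\Lambda(T,L)\le C(1+TL^{-7/3})$, every feasible policy loses at least $\Lambda(T,L)-C_K(1+TL^{-7/3})$.

### A.4 Proof of Theorem 1: The Loss of the Cotangent Policy

We return to the $\tau$, $B$ and $k$ of Section 4.2. The planned actions form a relaxed policy, and $X_t$ now refers to that policy. Evaluate $\alpha_1,\alpha_2$ at $\bar z$, and let $\rho=\alpha_1+\alpha_2+\theta$.

We treat the early stage $\tau>L^2$ and the late stage $\tau\le L^2$ separately, extending the early formulas to their common endpoint. In the late stage, $\rho^2\ge1/\tau$. In each stage $\rho$ is a scale, and $p$ satisfies the hypotheses of Lemma A.2(ii).

**Step 1: stability.** We show that

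$$
\sum_{t\le T}\mathbb E\big(\rho^{5/2}+|X_t-\bar X_t|\big)+\mathbb E|X_{T+1}|\le C_K(1+TL^{-5/2}). \tag{A.9}
$$

Let $\Phi(z)=z^{-1/2}$ for $z\ge K$, continued below $K$ by its second-order Taylor polynomial. Let $\psi(u)=(u^+)^{5/2}$ for $u\le1/K$, continued by its tangent. Put

$$
G=\Phi(z)+\Phi(B-z)+\tau\psi(z/\tau),
$$

omitting the last term in the early stage. This function is nonnegative and regular. In particular, the jump of $G_{zz}$ at $z/\tau=1/K$ is $O(K^{-7/2})$, and $\rho\ge1/K$ there. Also $|G_z|\le C\rho^{3/2}(1+|z-\bar z|/K)$.

For $z\in[K,B-K]$, the three terms contribute to $\mathcal LG$

$$
\tfrac38\alpha_1^{5/2}+\tfrac12p\alpha_1^{3/2},\qquad
\tfrac38\alpha_2^{5/2}-\tfrac12p\alpha_2^{3/2},\qquad
\tfrac32\theta^{5/2}-\tfrac52p\theta^{3/2}+O(\theta^{1/2}/\tau).
$$

By (A.6), $p=-\alpha_1+\alpha_2+\theta+O(1/B)$ and $p\ge\theta-\alpha_1$. Since $\alpha_1\alpha_2\le\rho/B$ and $\alpha_1\theta\le1/\tau$,

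$$
\mathcal LG\le-\tfrac18\alpha_1^{5/2}-\tfrac18\alpha_2^{5/2}-\theta^{5/2}+C\big(\rho^{3/2}/B+\rho^{1/2}/\tau\big).
$$

For $z<K$ we have $p\le-0.9/K$ and $\Phi''/2\le0.75|\Phi'|/K$. So the first term of $G$ contributes at most $-0.15|\Phi'|/K$. The others contribute at most $CK^{-7/2}$ when $L\ge L_0$. For $z>B-K$ we have $p\ge0.9/K+\theta$, and the same argument applies to the second term. By Young's inequality, for all $z$,

$$
\mathcal LG\le-c\rho^{5/2}\big(1+|z-\bar z|/K\big)+C\big(L^{-5/2}+\tau^{-5/4}\big).
$$

Apply Lemma A.2(ii). Its summed errors are $O(K^{-1/2})$ times the negative term, so they are absorbed. Its endpoint errors are controlled by $|\rho G_z|\le C+CG/K$. At the change of stage, the added term $\tau\psi$ is bounded for $z\le2B$ and is at most $C\Phi(B-z)$ for $z>2B$. Finally, $|z|\le C_K(1+G(T+1,z))$. Applying the lemma to the two stages in turn proves (A.9).

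**Step 2: the planned loss.** Now let $\chi$ be smooth and nondecreasing, equal to the identity on $[K,B-K]$, with bounded derivatives and range in $[K/2,B-K/2]$. Let $f$ be smooth and compactly supported, with $0\le f(u)\le u^2/2$ and equality for $|u|\le1/K$. Put

$$
F=-\log\sin(k\chi(z))+\tau f(\chi(z)/\tau),
$$

again omitting the last term in the early stage. Then $F$ is regular and $|F_z|\le C_K\rho$, with constants depending on $K$.

Where $K\le z\le B-K$ and $\theta<1/K$, we have $F_z=p$. There $p^2/2+\mathcal LF$ equals $k^2/2$ in the early stage. In the late stage it equals

$$
\frac{k^2}2+\frac1{2\tau}+\frac{kz\cot kz}\tau\le\frac{k^2}2+\frac3{2\tau}.
$$

Elsewhere $\rho\ge1/K$, so $p^2/2+\mathcal LF\le C_K\rho^3$.

At the change of stage, $F$ jumps by at most $B^2/(2L^2)$. Also $F(1,X_1)\le\log(1/k)+C_K$ and $F(T+1,z)\ge\log(1/k)-C_K-|z|$. Lemma A.2(ii) and (A.9) now give

$$
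\sum_{t\le T}\mathbb E\Delta_t\le\frac{k^2T}2+\frac32\log\min\{T,L^2\}+C_K(1+TL^{-5/2}).
$$

The function $W$ is bounded above, and $k^2=\pi^2/(bL)^2+O(L^{-7/3})$. By (A.2) and (A.9), the planned loss is at most $\Lambda(T,L)+C_K(1+TL^{-7/3})$.

**Step 3: enforcing the window.** The actual and planned systems have the same demands, revenues and terminal cost. Their costs in period $t$ differ by at most $C|U_t-\tilde U_t|$, where

$$
|U_t-\tilde U_t|=(\tilde U_t-A_t)^++(A_{t-L+1}-\tilde U_t)^+ .
$$

Since $\tilde I_t$ is bounded, $A_t-\tilde U_t=X_t+O(1)$. For large $K$, the first term is therefore at most $|X_t-\bar X_t|$.

The second term vanishes for $t\le L$. For $t>L$, let $t_0=t-L+1$. We have $d_{\ell,j}=b-\Gamma_\ell p_j$. The pathwise part of Lemma A.2(ii) gives

$$
A_{t_0}-\tilde U_t=X_{t_0}-bL+\sum_{t_0\le j<t}\big[-(1-\Gamma_\ell)p_j+O(\rho_j^2)\big]+O(1+N_t).
$$

Here $N_t$ is the largest absolute partial sum, over this window, of the martingale in that lemma and of the differences $D_{\ell,j}-d_{\ell,j}$. A change of stage inside the window adds only $O(1)$. There are two cases.

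- If $X_j\ge B/4$ throughout the window, then $p_j=\rho_j+O(1/L)$ by (A.6). Lemma A.1(iv) gives $\Gamma_\ell<1$, so for large $K$ each summand is at most $C/L$.
- Otherwise, the pathwise expansion gives $X_{t_0}\le B/4+CL/K+C(1+N_t)$, and the sum is at most $CL/K$.

For large $K$ and $L$, both cases give

$$
(A_{t_0}-\tilde U_t)^+\le(X_{t_0}-B)^++(C+CN_t-r)^+ .
$$

By Azuma's inequality, the last term has expectation $O(L^{-3})$. Summing over $t$ and using (A.9), the total cost of enforcing (2) is at most $C_K(1+TL^{-5/2})$. Together with Section A.3, this proves Theorem 1. $\square$

### A.5 The Remaining Results

**Proof of Corollary 1.** For (i), let $L\to\infty$ in Theorem 1. For (iii), divide by $T$ and let $T\to\infty$. For (ii), put $x=T/L^2$. When $L\ge L_0$, we have in the original units

$$
V_{T,\infty}-V_{T,L}=\frac{\pi^2\sigma^4}{2\Gamma b^2}\,x-\frac{3\sigma^2}{2\Gamma}\log^+x+O(1+xL^{-1/3}).
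$$

For $L$ above a sufficiently large constant, this is bounded exactly when $x$ is bounded. Smaller $L$ are covered because $V_{T,L}$ is nondecreasing in $L$. $\square$

**Proof of Proposition 1.** Suppose $y_t>S$ and $\eta_t$ is below a small constant. Then $y_{t+1}>S$ has conditional probability at least $c$. Since $L\ge2$, the release in period $t+1$ is already known, so $I_{t+1}$ has a bounded conditional density. Hence, with probability bounded below, $y_{t+1}>S$ and $|I_{t+1}-S|\ge c$. It follows that

$$
\mathbb P(y_t>S)\le C\,\mathbb E(\eta_t+\eta_{t+1}).
$$

Apply (A.4) to the indicator of $(S,\infty)$, which has positive mean under $\nu$. This gives $\sum_{t\le n}\mathbb E\eta_t\ge cT-C$. Cauchy–Schwarz, Lemma A.1(i) and (A.3) complete the proof. $\square$

**Proof of Proposition 2.** For $\lambda=R_\ell'(b)$, the one-period reward in (3) has a unique maximizer $a^\circ=(I^\circ,d^\circ,b)$. Its value $g^\circ$ is the maximum in the statement. Under $a^\circ$ we have $y'>I^\circ$, so (3) and the monotonicity of $W$ give $g\ge g^\circ$.

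On the other hand, $g$ is the mean one-period reward under $\nu$. Hence $g=g^\circ$ and $a^*(S)=a^\circ$. The stationary position then stays above $S$, where $W$ and $m$ are constant. This gives market clearing, the formula for $\sigma^2$, and $\nabla M=(0,1,1)$.

The $d_s$ diagonal entry of $(-\nabla^2Q)^{-1}$ is the reciprocal of the curvature of $\max_IQ$ in $d_s$. That curvature is $|R_s''(d^\circ)|$ because $N$ is affine. The formula for $\Gamma$ follows. $\square$
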